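# A Universal Limit for Weak-Signal Detection over a Lossy Binary Channel with Feedback, Attained in Generalized Gaussian Noise of Shape at Most One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the optimal one-bit threshold design for weak-signal detection can be improved without more samples or more channel uses. Each of $n$ sensors holds one sample of a constant signal in i.i.d. noise. The sensors share $n$ uses of a binary channel whose flipping probabilities satisfy $q_0+q_1<1$. Through noiseless feedback, the fusion center may put any binary question to any sensor and may return to a sensor at will. For every noise density with finite Fisher information, we prove that the received bits carry at most the Fisher information of $\kappa n$ unquantized samples. The constant $\kappa$ is defined by a sequential testing problem on the channel alone, and it is best possible for every such channel. It equals $(1-2q)^2/(1-q)$ for the binary symmetric channel and $1-q$ for the Z-channel. In generalized Gaussian noise of shape $\beta\le 1/2$, where the Fisher information is infinite, the optimal limiting receiver operating characteristic is exactly that of $\kappa n$ unquantized samples. For $\beta<1/2$ the detectable amplitude is therefore of order $n^{-1/(1+2\beta)}$. If $q_0q_1>0$, every design that sends one bit per sample needs order $n^{-1/2}$.

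**Keywords:** Weak-signal detection, generalized Gaussian noise, feedback, Fisher information, strong data processing

## I. Introduction

Most work on detection from one-bit data assigns one bit to each sample and then optimizes the quantizer. In [2], the zero threshold is found to be optimal for Gaussian noise and a binary symmetric channel (BSC). In [3], other noise densities are treated through the Rao test. In [4], flat generalized Gaussian noise (GGN) is seen to call for a nonzero threshold. Wang, Zhu and Xu [1] characterize the optimal threshold for every GGN shape and every binary channel.

Feedback has so far brought little in this setting. In [5], it leaves the error exponent unchanged in most architectures with one or two messages per sensor. In [6], adaptive one-bit estimators are shown not to beat the sample median for a class of symmetric log-concave densities. In [7], sequential interaction with one message per sensor is shown to save at most a constant factor in sample complexity. In each of these works, the number of messages per sensor is fixed in advance.

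### A. Related Work and Main Contributions

We keep the total budget of [1], namely $n$ samples and $n$ channel uses, and consider a constant signal. The fusion center (FC) decides through noiseless feedback how the channel uses are spent.

The closest converse results are those of [8] and [9]. Strong data processing, as used in [8], applies when each sensor speaks once. On a BSC with crossover probability $q$, this approach limits the retained fraction of Fisher information to $(1-2q)^2$. We show that this limit fails when sensors can be revisited. In [9], fully interactive protocols are covered, but the score must be sub-Gaussian. For GGN this holds only when $1\le\beta\le2$, and in that range the bound of [9] can be smaller than ours.

Our contributions are as follows.

1. For every noise density with finite Fisher information $I_f$, no scheme collects more than $\kappa nI_f$ (Theorem 1). For GGN of any shape, the same constant bounds the limiting receiver operating characteristic (ROC) (Theorem 2).
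2. For GGN with $\beta\le1/2$, the ROC bound is attained on every channel (Theorem 3). If $\beta<1/2$ and $q_0q_1>0$, this improves the detectable amplitude of all one-bit-per-sample designs, adaptive or not, by a power of $n$.
3. The Fisher information bound is approached by GGN as $\beta\downarrow1/2$ and as $\beta\to\infty$ (Theorem 4). Hence $\kappa$ cannot be lowered for any channel.

We do not determine the optimum at a general fixed $\beta>1/2$.

Several ingredients are borrowed. The definition of $\kappa$ uses open-ended tests [12], in the manner of quickest search [13]. The scheme combines a confirmation phase [14] with censoring [15]. The product form of the posterior is standard [9], and so are the unquantized asymptotics of densities with a cusp [10], [11]. Our key inequality, Proposition 3, has a continuous-time relative in the feedback purification of a qubit [16].

### B. Organization

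Section II defines the schemes and the performance measures. Section III proves the upper bounds and constructs the matching scheme. Section IV evaluates a simple scheme on a channel considered in [1], and Section V concludes. The three propositions are proved in the Appendix.

## II. Problem Setup

Sensor $i\in\{1,\dots,n\}$ observes $y_i=\theta+w_i$, where the $w_i$ are i.i.d. with density $f$. The FC tests $\mathcal H_0:\theta=0$ against $\mathcal H_1:\theta\ne0$. We write $f_\theta(y)=f(y-\theta)$. After rescaling, the GGN density is

$$f(w)=\frac{\beta}{2\Gamma(1/\beta)}e^{-|w|^\beta},\qquad \beta>0,$$

and $f(0)<0.57$ for all $\beta$.

The memoryless channel turns 0 into 1 with probability $q_0$, and 1 into 0 with probability $q_1$. Relabeling the outputs of an informative channel if necessary, we assume $q_0+q_1<1$. Put

$$a=q_0,\qquad b=1-q_1,\qquad d=b-a>0,\qquad \bar x=1-x .$$

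### A. Polling Schemes

At each time $t=1,\dots,n$, the FC selects a sensor $i_t$ and a measurable function $\phi_t:\mathbb R\to[0,1]$. That sensor transmits 1 with probability $\phi_t(y_{i_t})$, and the FC receives $u_t$. The selection may depend on the history $\mathcal F_{t-1}$, which consists of $u_1,\dots,u_{t-1}$ and an independent public random seed. Thus

$$\Pr(u_t=1\mid y_1,\dots,y_n,\mathcal F_{t-1})=g_t(y_{i_t}),\qquad g_t=a+d\phi_t\in[a,b]. \tag{1}$$

We call this a *polling scheme*. To implement it, the FC only has to broadcast each received bit without error. Each transmitted bit depends on a single sample. The designs of [1] with $h_{ij}=1$ and $n=NK$ are the special case in which $i_t=t$ and $\phi_t$ is a fixed threshold.

### B. Performance Measures

Let $J_n$ be the Fisher information of $\mathcal F_n$ at $\theta=0$. The noncentrality parameter maximized in [1] is $\theta^2J_n$. An unquantized sample has information $I_f=\int f'^2/f$. For GGN, this equals

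$$I_\beta=\beta^2\,\Gamma(2-1/\beta)/\Gamma(1/\beta)$$

when $\beta>1/2$, and it is infinite otherwise. To treat all shapes together, define for small $|\theta|$

$$\sigma^2(\theta)=\begin{cases}I_\beta\,\theta^2,&\beta>1/2,\\[2pt] \frac18\theta^2\ln(1/|\theta|),&\beta=1/2,\\[2pt] f(0)\,|\theta|^{1+2\beta}\int_{\mathbb R}\big(|z|^\beta-|z-1|^\beta\big)^2dz,&\beta<1/2,\end{cases}$$

with $\sigma^2(0)=0$. The weak-signal regime is

$$\theta_n\to0,\qquad n\sigma^2(\theta_n)\to\lambda\in(0,\infty). \tag{2}$$

Fix $P_{FA}\in(0,1)$. Let $P_D^*(n)$ be the supremum of the detection probability at $\theta_n$ over all polling schemes and all tests with false alarm probability at most $P_{FA}$. The scheme and the test may depend on $\theta_n$. With $Q$ the standard Gaussian tail function, put

$$\rho(\mu)=Q\big(Q^{-1}(P_{FA})-\sqrt\mu\big).$$

Expectations are taken under $\mathcal H_0$ unless stated otherwise. The following standard fact describes the unquantized problem.

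**Proposition 1.** *For GGN under (2), there are functions $\ell_n$ with $E\ell_n(y_1)=0$ such that*

$$\sup|\ell_n|\to0,\qquad nE\ell_n^2(y_1)\to\lambda,\qquad n\int|f_{\theta_n}-(1+\ell_n)f|\to0 .$$

*Proof.* See Appendix A. ∎

Fix $\kappa'>0$. By the central limit theorem, $\sum_{i\le\kappa'n}\ell_n(y_i)$ tends in law to $\mathcal N(0,\kappa'\lambda)$ under $\mathcal H_0$, and to $\mathcal N(\kappa'\lambda,\kappa'\lambda)$ under $\theta_n$. Up to centering and a vanishing error, this sum is the log-likelihood ratio. Hence $\rho(\kappa'\lambda)$ is the limiting ROC of $\kappa'n$ unquantized samples.

### C. One Bit per Sample

Suppose that the noise is GGN, that $q_0q_1>0$, and that no sensor is polled twice. Given the past, $u_t=1$ has probability $\int g_tf_\theta$. This probability lies in $[a,b]$ and is Lipschitz in $\theta$ with constant $df(0)$. The chain rules for Fisher information and relative entropy give

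$$J_n\le C_qn,\qquad D(P_\theta\|P_0)\le C_qn\theta^2,\qquad C_q=\frac{d^2f(0)^2}{\min(q_0\bar q_0,\;q_1\bar q_1)}, \tag{3}$$

where $P_\theta$ is the law of $\mathcal F_n$. Such schemes therefore have no asymptotic power against $\theta_n=o(n^{-1/2})$. Their information per channel use is also bounded uniformly in $\beta$.

## III. Performance Limits and Polling Design

We first define $\kappa$, then prove the upper bounds, and finally construct the scheme.

### A. The Channel Constant

In a *confirmation test*, a sender holds a message $M\in\{0,1\}$. At time $t$ it transmits $M\oplus c_t$, where the bit $c_t$ is a function of the earlier outputs. The receiver has a stopping time $\tau\in\{0,1,\dots,\infty\}$. It aims to stop soon if $M=0$ and never to stop if $M=1$. Put

$$T=E[\tau\mid M=0],\qquad R=\Pr(\tau<\infty\mid M=1).$$

Only tests with $T<\infty$ are admitted. The empty test has $(T,R)=(0,1)$, and every other test has $T\ge1$. Define

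$$\kappa=\sup_{\text{nonempty tests}}\frac{1-R}{T}. \tag{4}$$

**Proposition 2.** *Let $q_-=\min(q_0,q_1)$ and $q_+=\max(q_0,q_1)$. Then*

$$\frac{(1-q_0-q_1)^2}{1-q_++q_-(q_+-q_-)}\le\kappa\le\frac{(1-q_0-q_1)^2}{1-q_+}. \tag{5}$$

*In particular, $\kappa=(1-2q)^2/(1-q)$ if $q_0=q_1=q$, and $\kappa=1-q_+$ if $q_-=0$.*

*Proof.* See Appendix B. ∎

For other channels we have no closed form, but (5) is often narrow. For $(q_0,q_1)=(0.1,0.2)$ it gives $0.604<\kappa<0.613$.

### B. Upper Bounds

A received bit can increase the posterior variance of a sensor's score, and the FC can then concentrate on that sensor. The information gained in a single step therefore cannot be bounded by a fixed multiple of $I_f$. The next proposition supplies a concave function of the variance whose expected decrease is always at most $\kappa$.

**Proposition 3.** *There are a concave nondecreasing function $\Psi$ on $[0,\infty)$ and a constant $C$, both depending only on the channel, with $\Psi(1)=1$, $0\le\Psi(v)\le v$, and the following property. Let $S$ have finite variance $v$, let $u$ be a bit with $a\le\Pr(u=1\mid S)\le b$, and let $v_u=\operatorname{Var}(S\mid u)$. Then*

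$$E\Psi(v_u)\ge\Psi(v)-\kappa,\qquad |\Psi(v_u)-\Psi(v)|\le C .$$

*Proof.* See Appendix C. ∎

#### 1) Fisher Information

**Theorem 1.** *Let $f$ be any absolutely continuous density with $I_f<\infty$. Every polling scheme satisfies $J_n\le\kappa nI_f$.*

*Proof.* Let $S$ be any function with $ES(y_1)=0$ and $ES^2(y_1)=1$. Put

$$m_{i,t}=E[S(y_i)\mid\mathcal F_t],\qquad v_{i,t}=\operatorname{Var}(S(y_i)\mid\mathcal F_t),\qquad \Phi_t=\sum_i\big[1-\Psi(v_{i,t})\big].$$

By (1), given the seed and the samples, a fixed output string has probability of the form $\prod_i\omega_i(y_i)$ with $0\le\omega_i\le1$. The samples are therefore independent given $\mathcal F_t$, and only the posterior of $y_{i_t}$ changes at time $t$. Applying Proposition 3 conditionally on $\mathcal F_{t-1}$ yields

$$\Phi_0=0,\qquad E[\Phi_t-\Phi_{t-1}\mid\mathcal F_{t-1}]\le\kappa,\qquad|\Phi_t-\Phi_{t-1}|\le C. \tag{6}$$

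Let $\xi_t=m_{i_t,t}-m_{i_t,t-1}$. These are martingale differences, and only one of the martingales $m_{i,\cdot}$ moves at each time. Using $\Psi(v)\le v$ and (6), we obtain

$$E\Big(\sum_im_{i,n}\Big)^2=\sum_tE\xi_t^2=\sum_iEm_{i,n}^2=\sum_iE(1-v_{i,n})\le E\Phi_n\le\kappa n. \tag{7}$$

Now take $S=-f'/(f\sqrt{I_f})$. Since $f'\in L^1$, we may differentiate $\prod_i\int\omega_if_\theta$ at $\theta=0$. The score of $\mathcal F_n$ is $\sqrt{I_f}\sum_im_{i,n}$, so (7) proves the theorem. ∎

It is useful to compare this with the direct one-step estimate on a BSC. Let $r=\Pr(u_t=1\mid\mathcal F_{t-1})$. The conditional variance of $g_t(y_{i_t})$ is at most $(r-q)(\bar q-r)$, so the Cauchy–Schwarz inequality gives

$$E[\xi_t^2\mid\mathcal F_{t-1}]\le v_{i_t,t-1}\frac{(r-q)(\bar q-r)}{r\bar r}\le(1-2q)^2\,v_{i_t,t-1}.$$

Hence $J_n\le(1-2q)^2nI_f$ whenever the polled variances never exceed one. This covers schemes with one bit per sample. It also covers every scheme in Laplace noise, where $S=\pm1$. The zero threshold attains that value, so for $\beta=1$ on a BSC, polling cannot increase the Fisher information of the design in [1].

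#### 2) Receiver Operating Characteristic

**Theorem 2.** *For GGN of any shape $\beta>0$ under (2),*

$$\limsup_{n\to\infty}P_D^*(n)\le\rho(\kappa\lambda).$$

*Proof.* Fix a sequence of schemes and tests. By Proposition 1, we may replace $f_{\theta_n}$ by $(1+\ell_n)f$ at a cost $o(1)$ in detection probability. Put $\delta_n=\sup|\ell_n|$ and $s_n^2=E\ell_n^2$, and use the notation of the preceding proof with $S=\ell_n/s_n$.

*Step 1: the accumulated variance.* Let $A_t=s_n^2\sum_{j\le t}E[\xi_j^2\mid\mathcal F_{j-1}]$. We claim that

$$A_n=s_n^2\sum_im_{i,n}^2+o_P(1)=s_n^2\sum_i(1-v_{i,n})+o_P(1)\le\kappa\lambda+o_P(1). \tag{8}$$

The process $s_n^2\sum_im_{i,t}^2$ has compensator $A_t$, and its increments are at most $2\delta_ns_n|\xi_t|$ in absolute value. By (7), its difference from $A_n$ at time $n$ has second moment at most $4\delta_n^2\kappa ns_n^2\to0$. This proves the first equality.

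The error in the second equality is $E[\sum_i(\ell_n^2(y_i)-s_n^2)\mid\mathcal F_n]$. Its second moment is at most $nE\ell_n^4\le\delta_n^2ns_n^2\to0$.

Finally, (6) gives $\sum_i(1-v_{i,n})\le\Phi_n\le\kappa n+O_P(\sqrt n)$. This proves (8).

*Step 2: the likelihood ratio.* The likelihood ratio of $\mathcal F_n$ is

$$\Lambda=\prod_i(1+s_nm_{i,n})=\prod_{t\le n}(1+\zeta_t),\qquad \zeta_t=\frac{s_n\xi_t}{1+s_nm_{i_t,t-1}}.$$

The $\zeta_t$ are martingale differences bounded by $2\delta_n/(1-\delta_n)$. Let $W_t=\sum_{j\le t}E[\zeta_j^2\mid\mathcal F_{j-1}]$, so that $W_t\le A_t/(1-\delta_n)^2$. Fix $\mu>\kappa\lambda$. By (8), $\Pr(W_n>\mu)\to0$.

Put $\zeta_t'=\zeta_t1\{W_t\le\mu\}$ for $t\le n$. Append $n$ further terms with independent fair signs and a common magnitude, chosen so that the conditional variances of all $2n$ terms sum to $\mu$. This magnitude is at most $\sqrt{\mu/n}$.

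A martingale whose increments are uniformly $o(1)$ and whose conditional variances sum to $\mu$ tends in law to $\mathcal N(0,\mu)$ [17, Corollary 3.1]. Also, $E(\sum\zeta_t'^2-\mu)^2\le\sum E\zeta_t'^4\to0$. Therefore

$$\Lambda'=\prod_{t\le2n}(1+\zeta_t')\ \Longrightarrow\ \Lambda_\infty=\exp\mathcal N(-\mu/2,\mu),\qquad E\Lambda'=1 .$$

*Step 3: the test.* Let $\varphi$ be the test, and put $\varphi'=1-(1-\varphi)1\{W_n\le\mu\}$. Then $E\varphi'\le P_{FA}+o(1)$. On $\{W_n\le\mu\}$ we have $E[\Lambda'\mid\mathcal F_n]=\Lambda$, so $E[(1-\varphi)\Lambda]\ge E[(1-\varphi')\Lambda']$. For each $\gamma>0$ it follows that

$$E[\varphi\Lambda]\le E[\varphi'\Lambda']\le\gamma E\varphi'+1-E\min(\Lambda',\gamma)\le\gamma P_{FA}+E(\Lambda_\infty-\gamma)_++o(1).$$

By the Neyman–Pearson lemma, the minimum of $\gamma P_{FA}+E(\Lambda_\infty-\gamma)_+$ over $\gamma$ is $\rho(\mu)$. Letting $\mu\downarrow\kappa\lambda$ completes the proof. ∎

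### C. Screening and Reporting

In the regimes treated below, almost all of the information lies in a rare set of sample values. The scheme searches for those samples and then describes them accurately.

The channel has positive capacity. By the random coding bound [18, Sec. 5.6], there is a constant $c>0$ with the following property. For all large $L$, some block code of length $L$ has $K+1$ codewords, where $K=\lceil e^{cL}\rceil$, and maximal error probability at most $e^{-cL}$.

Fix a nonempty confirmation test with parameters $(T,R)$, a length $L$, and a set $B$ divided into cells $B_1,\dots,B_K$. A sensor with sample $y$ is served as follows.

**Algorithm 1: Screening and Reporting**

1. Run the confirmation test with $M=1\{y\in B\}$ for at most $L$ channel uses.
2. If $\tau\le L$, record $z=0$.
3. Otherwise, use the block code to send the index of the cell containing $y$, or the index 0 if $y\notin B$. Record the decoded index $z$.

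Let $z^*$ be the record that correct decoding would produce. Then $\Pr(z\ne z^*\mid y)\le e^{-cL}$ for every $y$. If $y\notin B$, then $z^*=0$. If $y\in B_k$, then $z^*=k$ with probability

$$\pi=\Pr(\tau>L\mid M=1)\ge1-R,$$

and $z^*=0$ otherwise. The number $\nu$ of channel uses satisfies

$$1\le\nu\le2L,\qquad E_\theta\nu\le T+L\Pr(\tau>L\mid M=0)+2L\Pr\nolimits_\theta(y\in B). \tag{9}$$

The middle term tends to zero as $L\to\infty$, because $T<\infty$. Any channel uses left at the end are spent on constant inputs.

#### 1) $0<\beta\le1/2$

**Theorem 3.** *Let the noise be GGN with $0<\beta\le1/2$. Let $0<\kappa'<\kappa$ and $n'=\lfloor\kappa'n\rfloor$. There are polling schemes and randomized maps from the received bits to $\mathbb R^{n'}$, both independent of $\theta$, with the following property. Whenever $\theta_n\to0$ and $n\sigma^2(\theta_n)$ is bounded, the law of the output is within total variation distance $o(1)$ of that of $n'$ independent samples from $f_{\theta_n}$.*

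*No such schemes and maps exist for $\kappa'>\kappa$. Under (2),*

$$\lim_{n\to\infty}P_D^*(n)=Q\big(Q^{-1}(P_{FA})-\sqrt{\kappa\lambda}\big). \tag{10}$$

Any detector for $n'$ unquantized samples, including one designed for unknown $\theta$, can thus be applied to the output with the same limiting performance.

*Proof.* Choose a test with $(1-R)/T>\kappa'$. Take $L=\lceil\ln^2n\rceil$ and $B=[-\epsilon_n,\epsilon_n]$ with $\epsilon_n=(\ln n)^{-3}$. Divide $B$ into $K$ equal intervals, and serve $N=\lceil n'/\pi\rceil$ sensors. Write $\theta=\theta_n$ and $p=\Pr_\theta(y\in B)=O(\epsilon_n)$.

*Budget.* By (9), $E_\theta\nu\le T+o(1)$. Also $\limsup NT/n\le\kappa'T/(1-R)<1$. Hence $N\le n$ for large $n$, and Chebyshev's inequality shows that the budget is exceeded with probability $O(L^2/n)$. In that event the scheme stops and the output is arbitrary. The probability of any decoding error is at most $ne^{-cL}\to0$.

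*Samples in $B$.* For each nonzero record, the FC draws a point uniformly from the reported cell. Since $\beta\le1$, the function $\ln f_\theta$ varies by at most $K^{-\beta}$ on a cell. These points can therefore be replaced by the true samples at a total variation cost $O(nK^{-\beta})\to0$. Up to an error $o(1)$, the FC thus holds a $\operatorname{Bin}(N,\pi p)$ number of independent points from $f_\theta(\cdot\mid B)$.

The total variation distance between $\operatorname{Bin}(k,x)$ and $\operatorname{Poisson}(kx)$ is at most $x$ [19]. The distance between two Poisson laws is at most the difference of their means. Since $|N\pi-n'|\le1$, the law of the number of points is within $3p\to0$ of $\operatorname{Bin}(n',p)$.

*Samples outside $B$.* The FC adds independent points from $f(\cdot\mid B^c)$ until it has $n'$ points, and then permutes them uniformly. If it already has more than $n'$, its output is arbitrary. With a $\operatorname{Bin}(n',p)$ count and with $f_\theta(\cdot\mid B^c)$ in place of $f(\cdot\mid B^c)$, this procedure would give exactly $n'$ independent samples from $f_\theta$.

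It remains to show that the squared Hellinger distance between these two conditional laws is $o(1/n)$. The hypothesis gives $\theta=O(n^{-1/(1+2\beta)})$ for $\beta<1/2$, and $\theta=O((n\ln n)^{-1/2})$ for $\beta=1/2$. Thus $2|\theta|<\epsilon_n$ for large $n$. On $B^c$, the quantity $|\ln(f_\theta/f)|$ is both $O(|\theta||y|^{\beta-1})$ and at most $|\theta|^\beta$. Consequently,

$$\int_{B^c}\big(\sqrt{f_\theta}-\sqrt f\big)^2=O\Big(\theta^2\int_{B^c}|y|^{2\beta-2}f\Big)=\begin{cases}O(\theta^2\epsilon_n^{2\beta-1}),&\beta<1/2,\\ O(\theta^2\ln\ln n),&\beta=1/2.\end{cases}$$

Both expressions are $o(1/n)$. The set $B^c$ has probability tending to one, so normalizing the densities increases the bound by at most a constant factor. This proves the first assertion.

Applying the unquantized test of Section II-B to the output, at a level slightly below $P_{FA}$, and using continuity in the level, we get $\liminf P_D^*(n)\ge\rho(\kappa'\lambda)$. Letting $\kappa'\uparrow\kappa$ and using Theorem 2 gives (10). If the construction were possible for some $\kappa'>\kappa$, the same argument would contradict Theorem 2. ∎

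#### 2) $\beta>1/2$

Let $J^*(\beta)=\liminf_n\sup J_n/n$, where the supremum is over polling schemes.

**Theorem 4.** *For GGN and every channel with $q_0+q_1<1$,*

$$\lim_{\beta\downarrow1/2}\frac{J^*(\beta)}{I_\beta}=\lim_{\beta\to\infty}\frac{J^*(\beta)}{I_\beta}=\kappa .$$

*Proof.* Theorem 1 gives $J^*(\beta)\le\kappa I_\beta$.

For the lower bound, fix a nonempty test. Serve new sensors by Algorithm 1 as long as at least $2L$ channel uses remain. Let $j$ be the Fisher information in the bits received from one served sensor. Whether a sensor is served depends only on earlier sensors. By (7), $J_n$ therefore equals $j$ times the expected number of served sensors. Wald's identity shows that this number is at least $(n-2L)/E\nu$. Hence

$$J^*(\beta)\ge j/E\nu. \tag{11}$$

Let $s=-f'/f$ and $s_*=\sup_B|s|$. Divide $[-s_*,s_*]$ into $K$ equal intervals, and let the cells be their preimages in $B$ under $s$. Put $\eta(k)=E[s\mid y\in B_k]$, with $\eta=0$ at index 0 and on null cells. Since $j$ is the second moment of the conditional mean of $s$ given the received bits,

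$$j\ge E[2s\eta(z)-\eta(z)^2].$$

With $z^*$ in place of $z$, the right side equals $\pi\sum_k\Pr(y\in B_k)\eta(k)^2$. Accounting for the cell width and for decoding errors gives

$$j\ge(1-R)E[s^2;y\in B]-(2s_*/K)^2-e^{-cL}\big(4s_*E|s|+s_*^2\big), \tag{12}$$

where $E|s|=2f(0)<2$. In each limit, we choose $B$ and $L$ so that

$$L\to\infty,\qquad L\Pr(y\in B)\to0,\qquad s_*\le e^{o(L)},\qquad E[s^2;y\in B]/I_\beta\to1. \tag{13}$$

Put $x=|y|^\beta$. Then $|s|=\beta x^{1-1/\beta}$. Under the probability density $s^2f/I_\beta$, the variable $x$ has the gamma law of shape $2-1/\beta$.

For $\beta\to\infty$, take $B=\{1/\beta\le x\le\beta\}$ and $L=\lceil\sqrt\beta\rceil$. Then $\Pr(y\in B)=O(\beta^{-1}\ln\beta)$ and $s_*\le\beta^2$. The gamma probability of $B$ tends to one.

For $\beta\downarrow1/2$, put $\epsilon=2-1/\beta$, and take $B=\{e^{-1/\epsilon^2}\le x\le e^{-1/\sqrt\epsilon}\}$ and $L=\lceil\epsilon^{-3}\rceil$. Then $\Pr(y\in B)=O(e^{-1/\sqrt\epsilon})$ and $s_*\le e^{1/\epsilon^2}$. The gamma probability of $B$ is $(1+o(1))(e^{-\sqrt\epsilon}-e^{-1/\epsilon})\to1$.

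Thus (13) holds in both limits, and $I_\beta\to\infty$ in both. By (9), (11) and (12), $\liminf J^*(\beta)/I_\beta\ge(1-R)/T$. Taking the supremum over tests completes the proof. ∎

If $q_0q_1>0$, comparison with (3) shows that the gain over all one-bit-per-sample designs is unbounded in both limits.

## IV. Numerical Examples

Polling also helps at moderate shapes. Consider the channel $(q_0,q_1)=(0.7,0)$ of [1, Table I], for which $\kappa=d=0.3$. A received 0 proves that 0 was sent. With $p=\Pr(w>x)$, the threshold design has Fisher information

$$J_{\rm th}(x)=\frac{d\,f^2(x)}{p\,(1-dp)}$$

per channel use.

Now let each sensor first send 0 exactly when $|y|>x$. If 1 is received, the FC moves on. If 0 is received, the FC alternates the requests "send 0 if and only if $y>0$" and "send 0 if and only if $y<0$" until another 0 arrives.

The second stage occurs with probability $2dp$ and takes $2/d-1/2$ uses on average. Each sensor supplies information $2df^2(x)/p$. The limiting information per channel use is therefore

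$$J_{\rm poll}(x)=\frac{2d\,f^2(x)}{p\,[1+(4-d)p]}.$$

Table I evaluates these formulas. The thresholds $x^*$ are taken from [1], and the polling thresholds are not optimized.

**Table I.** Fisher information per channel use for $(q_0,q_1)=(0.7,0)$.

| $\beta$ | $x^*$ | $J_{\rm th}(x^*)$ | $x$ | $J_{\rm poll}(x)$ | Upper bound $\kappa I_\beta$ |
|---|---|---|---|---|---|
| 2 | 0.3682 | 0.266 | 0.75 | 0.280 | 0.600 |
| 4 | 0.7727 | 0.455 | 0.90 | 0.692 | 1.22 |
| 8 | 0.9130 | 0.851 | 0.95 | 1.50 | 2.43 |

## V. Conclusion

For a constant signal in i.i.d. noise with finite Fisher information, a polling scheme obtains at most the information of $\kappa$ unquantized samples per channel use. This constant is sharp for every informative binary channel. In GGN with $\beta\le1/2$, it also gives the exact limiting ROC, and a scheme independent of the amplitude reproduces any smaller fraction of the unquantized experiment.

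The room for improving the threshold design depends strongly on the shape. There is no gain in Fisher information for $\beta=1$ on a BSC. If $q_0q_1>0$, the gain is unbounded as $\beta\to\infty$ or $\beta\downarrow1/2$, and it is a power of $n$ for $\beta<1/2$. The exact value of $J^*(\beta)$ at a general fixed shape remains open.

## Appendix: Proofs of the Propositions

### A. Proposition 1

Write $\theta=\theta_n$ and $\Delta(y)=\ln(f_\theta/f)(y)=|y|^\beta-|y-\theta|^\beta$. We first check that $\int\Delta^2f\sim\sigma^2(\theta)$.

For $\beta<1/2$, substitute $y=\theta z$ and apply dominated convergence. This is valid because $f\le f(0)$ and $(|z|^\beta-|z-1|^\beta)^2$ is integrable.

For $\beta=1/2$, the region $|y|\le2|\theta|$ contributes $O(\theta^2)$. Elsewhere $\Delta^2=\theta^2(1+O(|\theta/y|))/(4|y|)$. Since $f(0)=1/4$, the integral is $\frac18\theta^2\ln(1/|\theta|)+O(\theta^2)$.

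For $\beta>1/2$, the region $|y|\le2|\theta|$ contributes $O(|\theta|^{1+2\beta})=o(\theta^2)$. Elsewhere $|\Delta/\theta|=O(|y|^{\beta-1})$, and dominated convergence gives $I_\beta\theta^2(1+o(1))$.

If $\beta\le1$, then $\sup|\Delta|\le|\theta|^\beta\to0$, and $\ell_n=e^\Delta-1$ has all the required properties.

If $\beta>1$, let $\ell_n$ be $(e^\Delta-1)1\{|y|\le\ln n\}$ minus its mean. Since $\theta=O(n^{-1/2})$, we have $\Delta\to0$ uniformly on $|y|\le\ln n$. Both $f$ and $f_\theta$ give mass $o(1/n)$ to the complement. The subtracted mean and the $L^1$ error are therefore $o(1/n)$. The dominated convergence argument is unaffected by the truncation. ∎

### B. Proposition 2

Complementing both inputs and outputs exchanges $q_0$ and $q_1$ and preserves $\kappa$. Assume therefore that $q_0\le q_1$, that is, $a+b\le1$. Then (5) reads

$$\frac{d^2}{\bar a(a+b)}\le\kappa\le\frac{d^2}{b}.$$

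*Upper bound.* Refine the output alphabet to $(1,0,0^*)$. Give it probabilities $(a,b,1-a-b)$ for input 0 and $(b,a,1-a-b)$ for input 1. Merging $0$ and $0^*$ recovers the channel, so every test can be run on the refined outputs.

Suppose $a>0$. The likelihood ratio of $M=1$ to $M=0$ is $(a/b)^{Z_t}$. Under $M=0$, the process $Z_t$ takes steps $+1,-1,0$ with probabilities $b,a,1-a-b$, whatever the bits $c_t$ are. By concavity, $1-(a/b)^z\le z(1-a/b)$ for every integer $z$. A change of measure and Wald's identity give

$$1-R=E\big[1-(a/b)^{Z_\tau}\mid M=0\big]\le\frac db\,E[Z_\tau\mid M=0]=\frac{d^2}{b}T.$$

Suppose $a=0$. Under $M=0$, the test stops having seen only the symbol $0^*$ with probability at least $1-bT$. This event has the same probability under $M=1$. Hence $1-R\le bT=d^2T/b$.

*Lower bound.* If $a=0$, take $c_1=0$, stop at time 1 if the output is 0, and otherwise never stop. Then $T=1$ and $1-R=b$, as required.

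If $a>0$, then also $b<1$. Let $c_t$ be the parity of the number of ones received before time $t$. Start a counter $Z_t$ at zero. When a zero is received, add 1 to it if $c_t=0$, and subtract 1 if $c_t=1$. Stop when the counter first reaches 1.

Under $M=0$, for either value of the parity, the process

$$Z_t-\frac{\bar a+\bar b}{a+b}\,c_{t+1}$$

has drift $d/(a+b)$. It starts at zero and is at most 1 up to time $\tau$. Optional stopping at $\min(\tau,t)$, followed by $t\to\infty$, gives $T\le(a+b)/d$.

At the stopping time the parity is even. The received ones contribute likelihood factors $b/a$ and $a/b$ alternately, and these cancel. The zeros contribute $(\bar b/\bar a)^{Z_\tau}=\bar b/\bar a$. Thus $R=\bar b/\bar a$, and $(1-R)/T\ge d^2/(\bar a(a+b))$. ∎

### C. Proposition 3

Suppose first that $a=0$, so that $\kappa=b$. Take $\Psi(v)=\min(v,1)$ and $C=1$. We have $\Pr(u=0)\ge\bar b$ and

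$$\Pr(u=0)\,v_0=\min_xE[(S-x)^2;u=0]\ge\bar bv .$$

Hence $E\Psi(v_u)\ge\bar b\Psi(v)\ge\Psi(v)-\kappa$. The case $b=1$ is symmetric.

Now let $0<a<b<1$. Define

$$\Psi(v)=\inf\,(\kappa T+vR),$$

where the infimum is over all confirmation tests, including the empty one. This function is concave and nondecreasing, and $0\le\Psi(v)\le v$. By (4), $\Psi(1)=1$.

By Proposition 2, some test has parameters $(T^*,R^*)$ with $R^*<1$. Running it and, if it stops, continuing with any other test shows that $\Psi(v)\le\kappa T^*+\Psi(R^*v)$. Iteration gives

$$\sup_v\,[\Psi(v)-\Psi(xv)]<\infty\qquad\text{for each }x\in(0,1]. \tag{14}$$

*Step 1: two Bellman inequalities.* Use the channel once with $c_1=0$. After output $u$, continue with an arbitrary test with parameters $(T_u,R_u)$. The combined test has $T=1+aT_1+\bar aT_0$ and $R=bR_1+\bar bR_0$. Optimizing the continuations, and then doing the same with $c_1=1$, yields

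$$\Psi(v)\le\kappa+a\Psi(vb/a)+\bar a\Psi(v\bar b/\bar a), \tag{15}$$

$$\Psi(v)\le\kappa+b\Psi(va/b)+\bar b\Psi(v\bar a/\bar b). \tag{16}$$

These inequalities remain true, with the same $\kappa$ and $\Psi$, when $(a,b)$ is replaced by any $(a',b')$ with $a\le a'<b'\le b$. To see this for $(a',b')\ne(a,b)$, put $x=(b'-a')/d$. Keep the output bit with probability $x$, and otherwise replace it by an independent bit of mean $(a'-xa)/(1-x)\in[a,b]$. This maps the Bernoulli laws with means $a,b$ to those with means $a',b'$. By Jensen's inequality, the right sides of (15) and (16) cannot decrease.

Steps 2 and 3 use only (14)–(16) and the concavity and monotonicity of $\Psi$. They therefore hold for every such pair $(a',b')$, with $d$ replaced by $b'-a'$. We omit the primes.

*Step 2: bounds on increments.* Put

$$X=\sup_v\,[\Psi(v)-\Psi(v\bar b/\bar a)],\qquad Y=\sup_v\,[\Psi(v)-\Psi(va/b)].$$

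Both are finite by (14). Inequalities (15) and (16) give $\bar aX\le\kappa+aY$ and $bY\le\kappa+\bar bX$. Since $\bar ab-a\bar b=d$, it follows that

$$X\le\kappa(a+b)/d,\qquad Y\le\kappa(\bar a+\bar b)/d. \tag{17}$$

*Step 3: interpolation.* We show that, for all $r\in[a,b]$,

$$r\Psi\Big(v\frac{ab}{r^2}\Big)+\bar r\Psi\Big(v\frac{\bar a\bar b}{\bar r^2}\Big)\ge\Psi(v)-\kappa. \tag{18}$$

Fix $v$ and put $\psi(z)=[\Psi(vz)-\Psi(v)]/\kappa$. This function is concave, with $\psi(1)=0$. We must prove that

$$D:=-r\psi(ab/r^2)-\bar r\psi(\bar a\bar b/\bar r^2)\le1 .$$

Let $k_0$ and $k_1$ be the slopes of the chords of $\psi$ over $[\bar b/\bar a,1]$ and $[a/b,1]$, respectively. By (17),

$$k_0\le\bar a(a+b)/d^2,\qquad k_1\le b(\bar a+\bar b)/d^2 .$$

*Case 1: $r^2\ge ab$ and $\bar r^2\ge\bar a\bar b$.* The arguments of $\psi$ lie in these two intervals, where $\psi$ lies above its chords. Hence

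$$d^2D\le(\bar a+\bar b)\,b\Big(r-\frac{ab}r\Big)+(a+b)\,\bar a\Big(\bar r-\frac{\bar a\bar b}{\bar r}\Big).$$

Using $b/r\ge2-r/b$ and $\bar a/\bar r\ge2-\bar r/\bar a$, we obtain

$$d^2D\le(\bar a+\bar b)\big[(a+b)r-2ab\big]+(a+b)\big[(\bar a+\bar b)\bar r-2\bar a\bar b\big]=d^2 .$$

The equality follows from $4ab=(a+b)^2-d^2$, $4\bar a\bar b=(\bar a+\bar b)^2-d^2$ and $a+b+\bar a+\bar b=2$.

*Case 2: $r^2<ab$.* Since $\sqrt{ab}+\sqrt{\bar a\bar b}\le1$, we have $\bar r^2>\bar a\bar b$. The arguments of $\psi$ now lie in $[1,b/a]$ and $[\bar b/\bar a,1]$. By (15), the chord over $[1,b/a]$ has slope at least $k_0-1/d$. Therefore

$$D\le-\Big(k_0-\frac1d\Big)\Big(\frac{ab}r-r\Big)+k_0\Big(\bar r-\frac{\bar a\bar b}{\bar r}\Big)=\frac{ab-r^2}{dr}+k_0\frac{(r-a)(b-r)}{r\bar r}.$$

Since $(b-r)/\bar r\le d/\bar a$, the bound on $k_0$ gives

$$D\le\frac{ab-r^2+(a+b)(r-a)}{dr}=1-\frac{(r-a)^2}{dr}\le1 .$$

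*Case 3: $\bar r^2<\bar a\bar b$.* The substitution $(a,b,r)\mapsto(\bar b,\bar a,\bar r)$ exchanges (15) and (16) and reduces this to Case 2. This proves (18).

*Step 4: reduction to two eigenvalues.* The proposition is trivial for $v=0$. Otherwise put $Z=(S-ES)/\sqrt v$, $g=\Pr(u=1\mid S)$, and

$$\mathbf A=E\left[g\begin{pmatrix}1&Z\\Z&Z^2\end{pmatrix}\right].$$

Without the factor $g$, this expectation is the identity matrix $\mathbf I$. Hence the eigenvalues $a'\le b'$ of $\mathbf A$ lie in $[a,b]$. The diagonal entry $r=Eg=\Pr(u=1)$ lies in $[a',b']$. Direct calculation gives

$$v_1=v\frac{\det\mathbf A}{r^2}=v\frac{a'b'}{r^2},\qquad v_0=v\frac{\det(\mathbf I-\mathbf A)}{\bar r^2}=v\frac{(1-a')(1-b')}{\bar r^2}.$$

If $a'=b'$, then $v_0=v_1=v$. Otherwise, (18) for the pair $(a',b')$ gives $E\Psi(v_u)\ge\Psi(v)-\kappa$.

Finally, $v_1/v\in[a/b,b/a]$ and $v_0/v\in[\bar b/\bar a,\bar a/\bar b]$. The existence of $C$ follows from (14). ∎
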